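\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{frontmatter}

\title{Maximum principle for coalescing stochastic flows with interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a stochastic maximum principle for a one-dimensional equation with interaction whose diffusion coefficient is only H\"older continuous in space, of order $\gamma/2$ with $1\le\gamma<2$. The particles of such a flow merge, and the usual variational equation does not exist. We assume bounded data, a compact control domain and a compactly supported initial mass. The diffusion coefficient may depend on the control but not on the mass distribution, and its covariance is smooth off the diagonal, with a nondegenerate cusp of order $\gamma$. We give a meaning to the adjoint equation and show that it has a unique bounded solution, which may jump at collisions. Along an optimal control these jumps conserve momentum, and the control minimizes a Hamiltonian over the whole, possibly nonconvex, domain. If the diffusion is not controlled, our necessary conditions are also sufficient. An explicit example shows that the jumps do occur.
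\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the optimal control of particles on the line that are moved by a common noise and interact through their mass distribution. The model is the controlled form of Dorogovtsev's equation with interaction \cite{Dor}:
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX(u,t)=b(t,X(u,t),\mu_t,\alpha_t)dt+\int_\R\sigma(t,X(u,t),\alpha_t,r)W(dt,dr),\\
X(u,0)=u,\quad u\in\R,\\
\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
Here $W$ is a Wiener sheet and $\mu_0$ is the initial mass distribution. The control $\alpha$ takes values in a set $\mathbf U$ and is progressively measurable for the filtration of $W$. It is to be chosen so as to minimize
\begin{equation}\label{cost}
J(\alpha)=\E\left[\int_0^Tf(t,\mu_t,\alpha_t)dt+g(\mu_T)\right].
\end{equation}

A maximum principle for this problem was proved by Dorogovtsev, Han, Hlyniana and Li \cite{DHHL}, who also allow $\sigma$ to depend on $\mu_t$. They take $\mathbf U$ convex and the coefficients Lipschitz and continuously differentiable. For \eqref{state}, their adjoint process solves the backward stochastic differential equation (BSDE) with interaction
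\begin{equation}\label{old}
\left\{\begin{array}{l}
-dp(u,t)=\Big[b_x(u,t)p(u,t)+\int_\R b_\mu(v,t)(u)p(v,t)\mu_0(dv)+f_\mu(t)(u)\\
\qquad\qquad\quad+\int_\R\sigma_x(u,t,r)q(u,t,r)dr\Big]dt-\int_\R q(u,t,r)W(dt,dr),\\
p(u,T)=g_\mu(u),
\end{array}\right.
\end{equation}
with the derivatives evaluated along the optimal flow. With the Hamiltonian $H=bp+\int\sigma q\,dr+f$, they show that an optimal control $\alpha^*$ satisfies
\begin{equation}\label{oldMP}
\left[\int_\R H^*_\alpha(u,t)\mu_0(du)\right]\cdot(a-\alpha_t^*)\ge0,\qquad a\in\mathbf U.
\end{equation}

Smoothness of $\sigma$ in $x$ excludes an important class of flows. Let $\sigma=\varphi(x-r)$, and let the noises acting on two particles at distance $w$ have correlation $\exp(-w^\gamma)$. Then $\sigma$ is Lipschitz, as a function of $x$ with values in $L^2(dr)$, only for $\gamma=2$. For $\gamma<2$ one obtains the coalescing flows of Harris \cite{Harris}, see also \cite{Matsumoto,LJR}. In these flows particles meet and stay together, and a bounded interval is mapped onto a finite set at every positive time. For $\gamma\ge1$ the equation still has a strong solution, by the method of Yamada and Watanabe \cite{YW}, which Dawson and Li \cite{DL} applied to equations driven by a sheet. For $\gamma<1$ the flow is no longer a function of the sheet \cite{WW}. Thus $1\le\gamma<2$ is the remaining range in which the control problem can be posed on the filtration of $W$.

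In this range the variational method breaks down. The difference $X(u+\varepsilon,t)-X(u,t)$ has mean of order $\varepsilon$, but it is nonzero only with probability $O(\varepsilon)$, so the difference quotients have no limit in $L^1$. Moreover, $\sigma_x(x,\cdot)$ is not square integrable, so the last drift term in \eqref{old} is undefined.

Other forms of the maximum principle do not cover this case. Peng's principle \cite{Peng,YZ} removes the convexity of $\mathbf U$ but uses two derivatives of the coefficients. So do its mean-field versions, due to Buckdahn, Li and Ma \cite{BLM} and, with common noise, to Spille and Stannat \cite{SS}. Bahlali, Djehiche and Mezerdi \cite{BDM} treat Lipschitz coefficients, and Menoukeu-Pamen and Tangpi \cite{MT} treat measurable drifts with additive noise. Both works rely on the Sobolev differentiability of the flow. We know of no maximum principle for a coalescing flow.

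We prove such a principle for every $\gamma\in[1,2)$. At positive times $\mu_t$ has finitely many atoms $x_j$. Although $\sigma_x$ does not exist, its projection onto the span of the functions $\sigma(x_j,\cdot)$ does, and we use this projection in \eqref{old}. The resulting equation has a unique bounded solution for every control, although nothing is prescribed for a particle at its own collisions (Theorem \ref{thm:bsde}). Along an optimal control, the solution jumps by the rule for inelastic collisions, and the control minimizes a Hamiltonian over the whole of $\mathbf U$ (Theorem \ref{thm:main}). This Hamiltonian is computed from $(p,q)$ alone, and for convex $\mathbf U$ and data differentiable in the control we recover \eqref{oldMP}. If $\sigma$ is not controlled, the conditions of Theorem \ref{thm:main} are also sufficient (Theorem \ref{thm:suff}).

These results are one-dimensional. They require bounded data, compact $\mathbf U$ and $\operatorname{supp}\mu_0$, and a coefficient $\sigma$ that does not depend on $\mu_t$. The covariance must be smooth off the diagonal, and the noise must have a nondegenerate rough component, which may be arbitrarily small. Thus we carry the theorem of \cite{DHHL} over to the coalescing range, but we do not reprove it for smooth noise.

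The proof identifies $p$ with the gradient of the value function. For smooth coefficients this relation is classical, see Bismut \cite{Bismut} and Zhou \cite{Zhou}, and see \cite{SW,CNW} for infinite-dimensional and mean-field versions. Between collisions we can use the known regularity theory for Bellman equations. The main difficulty lies at the collisions, where the Bellman equation degenerates and the coefficient of $q$ in the adjoint equation blows up.

The paper is organized as follows. Section \ref{sec:flow} states the assumptions and constructs the flow. Section \ref{sec:value} estimates the derivatives of the value function up to the collision set. Section \ref{sec:bsde} defines and solves the adjoint equation. The maximum principle is proved in Section \ref{sec:mp}, and Section \ref{sec:ex} gives an explicit example.

\section{Brownian sheet and coalescing flow}\label{sec:flow}

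Let $W$ be an $\R^\nu$-valued Wiener sheet on $[0,T]\times\R$. Let $(\F_t)$ be its augmented filtration, and put $\E_t=\E[\,\cdot\mid\F_t]$. Let $K=L^2(\R;\R^\nu)$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. We regard $\sigma(t,x,a)$ as an element of $K$ and write $\la k,dW\ra$ for $\int_\R k(r)W(dt,dr)$. The sheet is equivalent to a sequence of independent Wiener processes. Hence Girsanov's theorem applies, and every $(\F_t)$-martingale is a stochastic integral plus a constant (see \cite[Section 2]{DHHL}).

Throughout, $\mathbf U$ is a compact metric space and $\mu_0$ is a probability measure with compact support. Every progressively measurable $\mathbf U$-valued process is an admissible control. For $w>0$ put
\begin{gather*}
c(t,x,x',a)=\la\sigma(t,x,a),\sigma(t,x',a)\ra,\qquad \kappa(t,x,a)=\|\sigma(t,x,a)\|^2,\\
\rho(t,x,w,a)=\|\sigma(t,x+w,a)-\sigma(t,x,a)\|^2 .
\end{gather*}
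We often omit $t$ and $a$. For $x<x'$ we have
\begin{equation}\label{polar}
2c(x,x')=\kappa(x)+\kappa(x')-\rho(x,x'-x).
\end{equation}
The following assumptions, with constants $\gamma\in[1,2)$ and $L\ge1$, are in force in the whole paper.

\begin{itemize}
\item[(A1)] The functions $b,\sigma,f,g$ are continuous and bounded by $L$, the measure argument ranging over $\mathcal P_2(\R)$. The functions $b,f$ are $L$-Lipschitz in $t$. The derivative $b_x$ and the Lions derivatives $b_\mu,f_\mu,g_\mu$ exist, are jointly continuous and are bounded by $L$.
\item[(A2)] For each $a$, the functions $\kappa$ and $\rho$ are of class $C^3$. The derivatives of $\kappa$ up to order three are bounded by $L$, and for $w>0$
\[
|\partial_t^j\partial_x^k\partial_w^n\rho|\le L(w\wedge1)^{\gamma-n}\quad(0\le j+k+n\le3),\qquad w\rho_w\ge\rho-Lw^2 .
\]
\item[(A3)] For all $t,a$ and all finite families of real numbers $x_j,\lambda_j$,
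\[
\Big\|\sum_j\lambda_j\sigma(t,x_j,a)\Big\|^2\ge\frac1L\int_\R\Big|\sum_j\lambda_je^{\mathrm i\xi x_j}\Big|^2\frac{d\xi}{(1+|\xi|)^{1+\gamma}} .
\]
\end{itemize}

By (A1), the functions $b,f,g$ are $L$-Lipschitz in $\mu$ for the Wasserstein distance $W_1$. Let $\mathbb H$ be the Sobolev space $H^{(1+\gamma)/2}(\R)$. By Fourier inversion and the Cauchy--Schwarz inequality, (A3) gives
\begin{equation}\label{dual}
\Big|\sum_j\lambda_j\psi(x_j)\Big|\le C\|\psi\|_{\mathbb H}\Big\|\sum_j\lambda_j\sigma(x_j)\Big\|,\qquad\psi\in\mathbb H .
\end{equation}
Here and below the constant $C$ may change from line to line. A smooth bump of height one and width $w\le1$ has $\|\psi\|_{\mathbb H}^2\le Cw^{-\gamma}$. Therefore
\begin{equation}\label{twosided}
C^{-1}(w\wedge1)^\gamma\le\rho(x,w)\le L(w\wedge1)^\gamma\le Lw .
\end{equation}

\begin{example}\label{ex:noise}
Let $\varphi\in L^2(\R)$ satisfy $\int\varphi(r+w)\varphi(r)dr=\exp(-|w|^\gamma)$. For $\gamma=1$ one can take $\varphi(r)=\sqrt2e^{-r}\mathbf 1_{r>0}$. Let $\nu=2$ and
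\[
\sigma(t,x,a,r)=\big(\vartheta(t,x,a)\varphi(x-r),\ \sigma_1(t,x,a,r)\big).
\]
Suppose that $\vartheta$ and the $L^2(\R)$-valued function $\sigma_1$ are continuous, that they are bounded together with their $(t,x)$-derivatives up to order four, and that $\inf\vartheta>0$. Then
\[
\rho=2\vartheta(x)\vartheta(x+w)(1-e^{-w^\gamma})+|\vartheta(x+w)-\vartheta(x)|^2+\|\sigma_1(x+w)-\sigma_1(x)\|^2,
\]
and (A2) follows by differentiation. Condition (A3) holds because the symmetric $\gamma$-stable density is comparable to $(1+|\xi|)^{-1-\gamma}$, and multiplication by $1/\vartheta$ is bounded on the dual of $\mathbb H$.
\end{example}

On the chamber $\mathcal O_N=\{x\in\R^N:x_1<\dots<x_N\}$ we use the gap coordinates $y$, the scales $l$ and the noise increments $\Delta$ given by
\begin{align*}
&y_0=x_1,&&l_0=1,&&\Delta_0=\sigma(x_1),\\
&y_i=x_{i+1}-x_i,&&l_i=y_i^{\gamma/2},&&\Delta_i=\sigma(x_{i+1})-\sigma(x_i),\quad1\le i<N.
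\end{align*}
Put $G_{ik}(t,y,a)=\la\Delta_i,\Delta_k\ra$. The first estimate below is a form of Berman's local nondeterminism \cite{Berman}.

\begin{lemma}\label{lem:gram}
For all $N,R$ there is $C$ such that, for $x\in\mathcal O_N\cap[-R,R]^N$ and $\lambda\in\R^N$,
\begin{gather}
C^{-1}\sum_il_i^2\lambda_i^2\le\sum_{i,k}G_{ik}\lambda_i\lambda_k\le C\sum_il_i^2\lambda_i^2,\label{ell}\\
|\partial_tG_{ik}|+|\partial_{y_0}G_{ik}|+\sum_{j\ge1}|y_j\partial_{y_j}G_{ik}|\le Cl_il_k.\label{lip}
\end{gather}
\end{lemma}

\begin{proof}
The upper bound in \eqref{ell} follows from $\|\Delta_i\|\le Cl_i$. By \eqref{dual},
\[
\Big|\lambda_0\psi(x_1)+\sum_{i\ge1}\lambda_i\big(\psi(x_{i+1})-\psi(x_i)\big)\Big|\le C\|\psi\|_{\mathbb H}\Big\|\sum_i\lambda_i\Delta_i\Big\| .
\]
Let $\chi$ be a smooth cutoff equal to one on $[-R,R]$. For $\psi=\chi$ the left side equals $|\lambda_0|$. Let $\Theta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\psi=\chi\,\Theta((\cdot-x_i)/y_i)$ the left side equals $|\lambda_i|$. The derivative of this $\psi$ is a fixed test function plus $y_i^{-1}\Theta'((\cdot-x_i)/y_i)$, so
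\[
\|\psi\|_{\mathbb H}^2\le C+C\int_\R(1+|\xi|)^{\gamma-1}|\widehat{\Theta'}(y_i\xi)|^2d\xi\le Cy_i^{-\gamma}.
\]
This proves the lower bound.

Let $\mathfrak d$ be one of the operators $\partial_t$, $\partial_{y_0}$, $y_j\partial_{y_j}$. For $G_{00}=\kappa(x_1)$ and $G_{ii}=\rho(x_i,y_i)$, the bound \eqref{lip} is immediate from (A2). For $1\le i<k$, formula \eqref{polar} gives
\[
G_{ik}=\frac{y_iy_k}2\int_0^1\!\!\int_0^1(\rho_{ww}-\rho_{xw})(x_{i+1}-sy_i,w)\,ds\,ds',
\]
where $w=sy_i+y_{i+1}+\dots+y_{k-1}+s'y_k$. We have $|\mathfrak dw|\le w$ and $w\ge(ss'y_iy_k)^{1/2}$. Hence
\[
|\mathfrak dG_{ik}|\le Cy_iy_k\int_0^1\!\!\int_0^1w^{\gamma-2}ds\,ds'\le C(y_iy_k)^{\gamma/2}.
\]
Finally, for $k\ge1$ and $w=y_1+\dots+y_{k-1}+sy_k$,
\[
G_{0k}=\frac{y_k}2\int_0^1\big[\kappa_x(x_k+sy_k)-\rho_w(x_1,w)\big]ds .
\]
Since $\gamma\ge1$, this gives $|\mathfrak dG_{0k}|\le Cy_k\le Cl_k$.
\end{proof}

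A solution of \eqref{state} is a jointly measurable family of continuous adapted processes that satisfies the equation for every $u$. The next two lemmas adapt arguments of \cite{YW,DL} and \cite{Harris} to the controlled equation.

\begin{lemma}\label{lem:exist}
For every control, initial time $s$ and initial measure $\mu\in\mathcal P_2(\R)$, equation \eqref{state} has a unique solution. Two solutions with the same control and initial measures $\mu,\mu'$ satisfy $\E W_1(\mu_t,\mu_t')\le e^{2LT}W_1(\mu,\mu')$.
\end{lemma}

\begin{proof}
For $\eta>0$ there is a function $\psi\in C^2(\R)$ with
\[
|z|-\eta\le\psi(z)\le|z|,\qquad|\psi'|\le1,\qquad0\le\psi''(z)\le\min(\eta/|z|,C_\eta),
\]
see \cite{YW}. Let $X,X'$ be solutions with the same control and with diffusion coefficients $\sigma',\sigma''$ such that $\|\sigma'(x)-\sigma''(x')\|^2\le2L|x-x'|+\varepsilon$. For $D_t=X(u,t)-X'(u',t)$, It\^o's formula for $\psi(D_t)$ yields
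\begin{equation}\label{yw}
\E|D_t|\le|u-u'|+C\eta+TC_\eta\varepsilon+L\int_s^t\E\big[|D_r|+W_1(\mu_r,\mu_r')\big]dr .
\end{equation}
Take $\sigma'=\sigma''=\sigma$ and $\varepsilon=0$, and let $\eta\to0$. Integration over an optimal coupling of $\mu,\mu'$ and Gronwall's inequality give the stated estimate. For $\mu=\mu'$ and $u=u'$, inequality \eqref{yw} then gives uniqueness.

For existence, mollify $\sigma$ in $x$. The mollified coefficients are Lipschitz, satisfy the upper bound in \eqref{twosided}, and converge uniformly to $\sigma$. The corresponding solutions $X^n$ exist by Picard iteration \cite{Dor}. By \eqref{yw}, $\sup_{u,t}\E|X^n(u,t)-X^{n'}(u,t)|\to0$ as $n,n'\to\infty$. The Burkholder--Davis--Gundy inequality moves the supremum over $t$ inside the expectation. A sufficiently fast subsequence therefore converges, for each $u$ almost surely and uniformly in $t$, to a solution.
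\end{proof}

Let $\mathbb D$ be the set of dyadic points of a compact interval that has integer endpoints and contains $\operatorname{supp}\mu_0$. Put $\beta=1/(2-\gamma)$.

\begin{lemma}\label{lem:coal}
Fix a control and $u<u'$, and let $\tau$ be the first zero of $D_t=X(u',t)-X(u,t)$. Then $D=0$ after $\tau$, $\PP(\tau=T)=0$, and
\begin{equation}\label{surv}
\PP(D_{s+h}>0\mid\F_s)\le CD_sh^{-\beta},\qquad0\le s<s+h\le T.
\end{equation}
Almost surely, for all $t>0$ the measure $\mu_t$ consists of finitely many atoms, each of the form $X(u,t)$ with $u\in\mathbb D$.
\end{lemma}

\begin{proof}
The drift of $D$ is bounded by $L|D|$, and $d\la D\ra/dt$ obeys \eqref{twosided} with $w=|D|$. The argument for \eqref{yw}, started at $\tau$, shows that $D$ stays at zero.

The process $Y_r=e^{-L(r-s)}D_r$, $r\ge s$, is a nonnegative supermartingale. Hence it reaches $[1,\infty)$ with conditional probability at most $D_s$. While $Y<1$ we have $d\la Y\ra\ge c_0Y^\gamma dr$ for some $c_0>0$. The function
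\[
\Phi(z)=\int_0^z\exp\big(-2\beta^2y^{2-\gamma}/c_0\big)dy
\]
is bounded, increasing and concave, and $\frac12c_0z^\gamma\Phi''+\beta z\Phi'=0$. By It\^o's formula, $\Phi(Y_r(s+h-r)^{-\beta})$, stopped when $Y$ leaves $(0,1)$, is a supermartingale. Letting $r\uparrow s+h$, we see that $Y$ stays in $(0,1)$ on $[s,s+h]$ with conditional probability at most $D_sh^{-\beta}/\Phi(\infty)$. This proves \eqref{surv}.

Let $s<T$ and $h=T-s$. If $CD_s(h/2)^{-\beta}\le\frac12$, then \eqref{surv} gives $\PP(\tau=T\mid\F_s)\le\frac12$. Otherwise $h^\beta\le C'D_s$. Since $D^\gamma\le D^2/h+h^{2\beta-1}$, It\^o's formula and Gronwall's inequality then give
\[
\E_sD_T^2\le C(D_s^2+h^{2\beta})\le CD_s^2,\qquad\E_sD_T\ge e^{-LT}D_s .
\]
By the Cauchy--Schwarz inequality, $\PP(D_T>0\mid\F_s)\ge1/C$. In both cases $\PP(\tau=T\mid\F_s)$ is bounded by a constant less than one. As $s\uparrow T$ it converges to $\mathbf 1_{\tau=T}$, so $\PP(\tau=T)=0$.

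Fix $t>0$. Summing \eqref{surv} over adjacent points of a dyadic grid, we find that the expected number of values of $X(\cdot,t)$ on the grid is at most $1+Ct^{-\beta}$, whatever the mesh. So $X(\mathbb D,t)$ is almost surely finite. By \eqref{surv} again, each fixed $u\in\operatorname{supp}\mu_0$ has $X(u,t)\in X(\mathbb D,t)$ almost surely, and the particle $u$ then follows a dyadic particle at all later times. Fubini's theorem, applied for rational $t$, completes the proof.
\end{proof}

We write
\[
\mu_t=\sum_{i=1}^{N_t}m_i(t)\delta_{x_i(t)},\qquad x(t)\in\mathcal O_{N_t},\quad m_i(t)>0,\quad t>0 .
\]
A \emph{collision} is a meeting of two or more atoms. On each interval $[s,T]$ with $s>0$ there are finitely many collisions, none of them at time $T$, and the masses are constant between them.

\section{Differentiation of the Value Function}\label{sec:value}

Let $V(s,\mu)$ be the infimum of the cost on $[s,T]$ for the initial measure $\mu$, over the controls adapted to the increments of $W$ after time $s$. For positive masses $m_1,\dots,m_N$ with sum one, put
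\[
\mu^x=\sum_im_i\delta_{x_i},\qquad v(t,x)=V(t,\mu^x).
\]
For $P\in\R^N$ and a symmetric matrix $\Gamma$, put
\[
\HH(t,x,a,P,\Gamma)=\sum_iP_ib(t,x_i,\mu^x,a)+\frac12\sum_{i,j}\Gamma_{ij}c(t,x_i,x_j,a)+f(t,\mu^x,a).
\]
The dependence on the masses is not shown. Recall that $\partial_{x_i}g(\mu^x)=m_ig_\mu(\mu^x)(x_i)$, and similarly for the measure arguments of $b$ and $f$.

\begin{lemma}\label{lem:dpp}
The function $V$ is bounded, and
\begin{equation}\label{Vlip}
|V(s,\mu)-V(t,\mu')|\le C\big(|t-s|^{1/2}+W_1(\mu,\mu')\big).
\end{equation}
The function $v$ is a viscosity solution of
\begin{equation}\label{hjb}
\partial_tv+\min_{a\in\mathbf U}\HH(t,x,a,Dv,D^2v)=0\quad\text{in }(0,T)\times\R^N .
\end{equation}
Along an optimal control, $V(t,\mu_t)+\int_0^tf\,dr$ is a martingale.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exist} the cost is Lipschitz in the initial measure, uniformly in the control. So $V$ is Lipschitz in $\mu$, and the usual proof of the dynamic programming principle applies \cite[Chapter 4]{YZ}. We recall it. Conditionally on $\F_t$, a control is a functional of the later increments of $W$. By uniqueness of the solution,
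\begin{equation}\label{cond}
\E_t\Big[\int_t^Tf\,dr+g(\mu_T)\Big]\ge V(t,\mu_t).
\end{equation}
Conversely, partition $\mathcal P_2(\R)$ into countably many Borel sets of $W_1$-diameter at most $\varepsilon$. For one measure in each set choose an $\varepsilon$-optimal control on $[t,T]$, and switch to it at time $t$ if $\mu_t$ lies in that set. The conditional cost is then at most $V(t,\mu_t)+C\varepsilon$. Hence
\begin{equation}\label{dpp}
V(s,\mu)=\inf_\alpha\E\Big[\int_s^tf\,dr+V(t,\mu_t)\Big].
\end{equation}
Since $\E W_1(\mu_t,\mu)\le C(t-s)^{1/2}$, this gives \eqref{Vlip}. The coefficients of $\HH$ are bounded and Lipschitz in $(t,x)$, uniformly in $a$. So \eqref{hjb} follows from \eqref{dpp} by applying It\^o's formula to test functions. For an optimal control, \eqref{dpp} with $s=0$ forces equality in \eqref{cond}, which is the last assertion.
\end{proof}

We use the interior regularity theorem for Bellman equations that goes back to Evans, Krylov and Safonov. For the parabolic case see \cite{Wang} and \cite{Krylov}.

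\begin{theorem}\label{thm:EK}
Let $Q=(-1,1)^{1+N}$, $\epsilon\in(0,1)$ and $\Lambda\ge1$. Let the symmetric matrices $A^a$, the vectors $B^a$ and the functions $F^a$ have $C^\epsilon(Q)$-norms at most $\Lambda$, and let $A^a\ge\Lambda^{-1}I$. If $z$ is a continuous viscosity solution of
\[
\partial_sz+\inf_a\big\{\operatorname{tr}(A^aD^2z)+B^a\cdot Dz+F^a\big\}=0\quad\text{in }Q
\]
and $|z|\le\Lambda$, then $z\in C^{1,2}(Q)$, and $|\partial_sz|+|Dz|+|D^2z|\le C(N,\epsilon,\Lambda)$ at the origin.
\end{theorem}

By \eqref{ell} and Theorem \ref{thm:EK}, $v\in C^{1,2}((0,T)\times\mathcal O_N)$. By \eqref{Vlip},
\begin{equation}\label{gradbd}
|\partial_{x_i}v|\le Cm_i,
\end{equation}
where $C$ depends neither on $N$ nor on the masses.

We now go up to the boundary of $\mathcal O_N$, where \eqref{hjb} degenerates. A gap of size $y$ closes in a time of order $\delta^2=y^{2-\gamma}$. Setting this gap to zero changes $v$ by $O(y)$, and this is $O(\delta^2)$ because $\gamma\ge1$. So we can argue by induction on the number of atoms.

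\begin{lemma}\label{lem:scaled}
For all $N,R$ and $\eta>0$ there is $C$, independent of the masses, such that for $t\in[\eta,T-\eta]$ and $x\in\mathcal O_N\cap[-R,R]^N$,
\begin{equation}\label{second}
|\partial_tv|+\sum_{i,k}l_il_k|\partial_{y_i}\partial_{y_k}v|\le C .
\end{equation}
If $N\ge2$, $y_j$ is the smallest of the gaps $y_1,\dots,y_{N-1}$, and $\bar v=v|_{y_j=0}$, then also
\begin{equation}\label{first}
l_i|\partial_{y_i}v-\partial_{y_i}\bar v|\le Cy_j^{1-\gamma/2},\qquad0\le i<N .
\end{equation}
\end{lemma}

\begin{proof}
For $N=1$ the equation is uniformly parabolic, and \eqref{second} follows from Theorem \ref{thm:EK}. Let $N\ge2$, and suppose that \eqref{second} holds for $N-1$ atoms and all $R,\eta$. The function $\bar v$ is the function $v$ for $N-1$ atoms, with $m_j$ and $m_{j+1}$ merged, written in its own gap coordinates $(y_i)_{i\ne j}$.

Fix a point $(t^0,y^0)$ as in the statement, with scales $l_i^0$. Put $\delta=\varepsilon_0(y_j^0)^{1-\gamma/2}$, where $\varepsilon_0=\varepsilon_0(R,\eta)\le\frac12$ is so small that $\delta^2\le\min(1,\eta/2)$. Change variables by
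\[
t=t^0+\delta^2s,\qquad y_i=y_i^0+\delta l_i^0\zeta_i,\qquad(s,\zeta)\in Q .
\]
Since $y_j^0$ is the smallest gap, $\delta l_i^0\le y_i^0/2$ for all $i\ge1$. So on $Q$ each gap is within a factor two of its value at the centre. Also $t\in[\eta/2,T-\eta/2]$, and the points stay in a bounded interval that depends only on $R$.

Let $\Pi(y)$ be the affine Taylor polynomial of $\bar v(t^0,\cdot)$ at $y^0$. On $Q$, the induction hypothesis gives $|\bar v-\Pi|\le C\delta^2$. By \eqref{Vlip} and $\gamma\ge1$,
\[
|v-\bar v|\le Cy_j^0\le C(y_j^0)^{2-\gamma}\le C\delta^2 .
\]
Hence $z=\delta^{-2}(v-\Pi)$ is bounded on $Q$ by a constant.

Put $\hat b_0=b(t,x_1,\mu^x,a)$ and $\hat b_i=b(t,x_{i+1},\mu^x,a)-b(t,x_i,\mu^x,a)$. By \eqref{hjb}, $z$ solves the equation of Theorem \ref{thm:EK} with
\[
A^a_{ik}=\frac{G_{ik}}{2l_i^0l_k^0},\qquad B_i^a=\frac{\delta\hat b_i}{l_i^0},\qquad F^a=f+\sum_i\hat b_i\partial_{y_i}\Pi .
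\]
By Lemma \ref{lem:gram}, $A^a$ is uniformly elliptic, bounded and Lipschitz on $Q$. By (A1) and \eqref{gradbd}, $F^a$ and $B^a_0$ are bounded and Lipschitz. For $i\ge1$, the function $\hat b_i$ is Lipschitz on $Q$ and $|\hat b_i|\le Cy_i^0$. Its values at two points of $Q$ at distance $h$ therefore differ by at most
\[
C\min(y_i^0,h)\le Cl_i^0h^{1-\gamma/2}.
\]
So $B^a$ is bounded in $C^{1-\gamma/2}(Q)$. None of these bounds depends on $(t^0,y^0)$ or on the masses. Theorem \ref{thm:EK} now bounds $\partial_sz$, $D^2z$ and $Dz$ at the origin, which gives \eqref{second} and \eqref{first}.
\end{proof}

For a Lipschitz function $\psi$ and a measure $\mu=\mu^x$ with distinct atoms $x_1<\dots<x_N$, put
\[
M_\psi(t,\mu)=\sum_i\psi(x_i)\partial_{x_i}v(t,x).
\]
This defines $M_\psi(t,\cdot)$ on all measures with finitely many atoms.

\begin{lemma}\label{lem:mom}
Fix the masses $m_1,\dots,m_N$.
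\begin{itemize}
\item[(a)] The function $(t,x)\mapsto M_\psi(t,\mu^x)$ is continuous on $(0,T)\times\overline{\mathcal O}_N$.
\item[(b)] If $x^0\in\mathcal O_N$ and $(t,x)\to(T,x^0)$, then $\partial_{x_i}v(t,x)\to m_ig_\mu(\mu^{x^0})(x^0_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Continuity in $\mathcal O_N$ is known, and this settles $N=1$. By induction on $N$, the function is continuous on each closed face $\{y_j=0\}$, and hence on the boundary. Let $x\in\mathcal O_N$ have smallest gap $y_j$, and let $\bar x$ be the boundary point obtained by setting $y_j=0$. In gap coordinates,
\[
M_\psi(t,\mu^x)=\psi(x_1)\partial_{y_0}v+\sum_{i\ge1}\big(\psi(x_{i+1})-\psi(x_i)\big)\partial_{y_i}v .
\]
The same formula with $\bar x$ and $\bar v$ gives $M_\psi(t,\mu^{\bar x})$. The coefficient of $\partial_{y_i}v$ is $O(l_i)$, and it changes by $O(y_j)$ when $x$ is replaced by $\bar x$. By \eqref{first} and \eqref{gradbd},
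\[
|M_\psi(t,\mu^x)-M_\psi(t,\mu^{\bar x})|\le Cy_j^{1-\gamma/2},
\]
locally uniformly on $(0,T)\times\overline{\mathcal O}_N$. Since $|x-\bar x|\le Cy_j$, this proves (a).

(b) Put $\delta=(T-t)^{1/2}$, and let $\Pi$ be the affine Taylor polynomial of $v(T,\cdot)$ at $x$. Start the $N$ particles from $(t',x')$, where $|t'-t|<\delta^2$ and $\max_i|x_i'-x_i|<\delta$. Under any control, their terminal position $\xi$ satisfies
\[
\E|\xi-x|^2\le C\delta^2,\qquad|\E\Pi(\xi)-\Pi(x')|\le C\delta^2 .
\]
The gradient of $v(T,\cdot)$ is bounded and continuous. So $\E|v(T,\xi)-\Pi(\xi)|=o(\delta)$, uniformly in the control and in $(t',x')$. The running cost is $O(\delta^2)$. Hence $|v-\Pi|\le\lambda$ at all such $(t',x')$, for some $\lambda$ with $\delta^2\le\lambda=o(\delta)$.

Apply Theorem \ref{thm:EK} to $z(s,\zeta)=\lambda^{-1}(v-\Pi)(t+\delta^2s,x+\delta\zeta)$. The constant $\Lambda$ can be fixed, because $x+\delta\zeta$ stays in a compact subset of $\mathcal O_N$ and the free term carries the factor $\delta^2/\lambda\le1$. We obtain $|Dv(t,x)-D\Pi|\le C\lambda/\delta\to0$.
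\end{proof}

\section{Backward stochastic differential equation with interaction and coalescence}\label{sec:bsde}

We first find a substitute for $\sigma_x$. By \eqref{polar} and (A2), the symmetric derivative
\[
\dot c(x,x')=\lim_{h\downarrow0}\frac1{2h}\la\sigma(x+h)-\sigma(x-h),\sigma(x')\ra
\]
exists and is bounded. Explicitly,
\begin{equation}\label{cdot}
2\dot c(x,x')=\kappa_x(x)+\begin{cases}(\rho_w-\rho_x)(x,x'-x),&x'>x,\\0,&x'=x,\\-\rho_w(x',x-x'),&x'<x.\end{cases}
\end{equation}
For $x'=x$ we used $|\rho(x,h)-\rho(x-h,h)|\le Lh^{1+\gamma}$.

For $x\in\mathcal O_N$ the vectors $\sigma(x_j)$ are linearly independent. So there is a unique $\theta_i$ in their span such that
\begin{equation}\label{theta}
\la\theta_i,\sigma(x_j)\ra=\dot c(x_i,x_j),\qquad j=1,\dots,N .
\end{equation}
If $\sigma$ were differentiable, $\theta_i$ would be the projection of $\sigma_x(x_i)$ onto this span. The idea of replacing the derivative of a flow by a process with the same effect on expectations also underlies Krylov's quasiderivatives \cite{KrylovQ}.

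Fix any admissible control, and evaluate all coefficients along its flow. For a family of processes $p_i(t)$, $1\le i\le N_t$, write $p(u,t)=p_i(t)$ when $X(u,t)=x_i(t)$. We use the same convention for other quantities attached to atoms. Put $g_\mu(u)=g_\mu(\mu_T)(X(u,T))$ and
\begin{align*}
F[p]_i(t)={}&b_x(t,x_i,\mu_t,\alpha_t)p_i+\sum_jm_jb_\mu(t,x_j,\mu_t,\alpha_t)(x_i)p_j\\
&+f_\mu(t,\mu_t,\alpha_t)(x_i).
\end{align*}
These are the first three drift terms in \eqref{old}. Our adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-dp(u,t)=\big[F[p](u,t)+\la\theta(u,t),q(u,t)\ra\big]dt-\la q(u,t),dW\ra,\\
p(u,T)=g_\mu(u).
\end{array}\right.
\end{equation}

Let $s\in(0,T)$ and $u\in\mathbb D$. Statements about the pair $(u,s)$ refer to the event that $X(u,s)$ is an atom of $\mu_s$. Let $\tau^{u,s}$ be the first time after $s$ at which this atom takes part in a collision, with $\tau^{u,s}=\infty$ if there is none.

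\begin{definition}\label{def:sol}
A bounded solution of \eqref{adj} is a family of progressively measurable processes $p_i(t)\in\R$, $q_i(t)\in K$, where $1\le i\le N_t$ and $0<t\le T$, such that $p$ is bounded by a constant and, for all $(u,s)$, almost surely:
\begin{itemize}
\item $p(u,\cdot)$ is continuous on $[s,\tau^{u,s})\cap[s,T]$, and $p(u,T)=g_\mu(u)$;
\item on compact subintervals of $[s,\tau^{u,s}\wedge T)$, the function $\|q(u,\cdot)\|^2$ is integrable and the equation \eqref{adj} holds.
\end{itemize}
\end{definition}

The definition prescribes nothing at the time $\tau^{u,s}$, so one might expect many solutions. The next lemma explains why there is only one. After the change of measure generated by $\theta(u,\cdot)$, the atom of $u$ repels its neighbours and never collides. Put
\[
Z_t^{u,s}=\exp\Big(\int_s^t\la\theta(u,r),dW\ra-\frac12\int_s^t\|\theta(u,r)\|^2dr\Big)\quad\text{for }t<\tau^{u,s},
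\]
and $Z_t^{u,s}=0$ for $t\ge\tau^{u,s}$. Let $\tau_n$ be the first time $t\ge s$ at which another atom is within distance $1/n$ of $X(u,t)$, or some atom lies outside $(-n,n)$.

\begin{lemma}\label{lem:tag}
The process $Z^{u,s}$ is well defined, and
\[
\E_sZ^{u,s}_{\tau_n\wedge T}=1,\qquad\lim_{n\to\infty}\E_s\big[Z^{u,s}_{\tau_n}\mathbf 1_{\tau_n\le T}\big]=0,\qquad\E_sZ_T^{u,s}=1 .
\]
\end{lemma}

\begin{proof}
Suppose that $x\in\mathcal O_N\cap[-n,n]^N$ and that all other points are at distance at least $1/n$ from $x_i$. Then $|\la\theta_i,\Delta_k\ra|\le C_nl_k$ for every $k$. For $k=0$ and for the gaps adjacent to $x_i$, this holds because $\dot c$ is bounded. For the other gaps it follows from \eqref{cdot} and the mean value theorem. Writing $\theta_i=\sum_k\lambda_k\Delta_k$ and using \eqref{ell}, we get
\[
\|\theta_i\|^2\le C_n\sum_kl_k|\lambda_k|\le C_{N,n}\|\theta_i\| .
\]
We work conditionally on $\F_s$. Since $N_t\le N_s$, the process $\theta(u,\cdot)$ is bounded on $[s,\tau_n)$, even across collisions of other atoms. So $\QQ_n=Z^{u,s}_{\tau_n\wedge T}\cdot\PP$ is a probability measure.

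By Girsanov's theorem and \eqref{theta}, under $\QQ_n$ the atom $x_j$ has the additional drift $\dot c(X(u,t),x_j)$ up to time $\tau_n$. This drift is bounded uniformly in $n$. Hence the $\QQ_n$-probability that an atom leaves $(-n,n)$ tends to zero.

Let $D$ be the distance from $X(u,t)$ to its right or its left neighbour, if there is one. The flow preserves order, so until $\tau^{u,s}$ this neighbour is the position of a fixed particle. By \eqref{cdot} and the bound $|\rho_x|\le LD$, the $\QQ_n$-drift of $D$ is bounded and is at least $\frac12\rho_w-CD$. Also $d\la D\ra=\rho\,dt$. By the last inequality in (A2), the drift of $D-\log D$ is at most
\[
C+\frac{\rho-D\rho_w}{2D^2}\le C+\frac L2 .
\]
Since $D-\log D>0$, the $\QQ_n$-probability that $D_{\tau_n\wedge T}\le1/n$ is at most $(D_s-\log D_s+C)/\log n$. Thus $\QQ_n(\tau_n\le T)\to0$, which is the second assertion. The events $\{\tau_n>T\}$ increase to $\{\tau^{u,s}>T\}$, and so
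\[
\E_sZ^{u,s}_T=\lim_n\QQ_n(\tau_n>T)=1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bsde}
Assume (A1)--(A3). For every admissible control, equation \eqref{adj} has a unique bounded solution. It satisfies $|p|\le L(1+T)e^{2LT}$ and
\begin{equation}\label{FK}
p(u,s)=\E_s\Big[Z_T^{u,s}\Big(g_\mu(u)+\int_s^TF[p](u,t)dt\Big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Let $(p,q)$ be a bounded solution. Up to time $\tau_n\wedge T$, the process $p(u,t)+\int_s^tF[p](u,r)dr$ is a bounded continuous local martingale under $\QQ_n$, and hence a martingale. Take expectations at $\tau_n\wedge T$ and let $n\to\infty$. By Lemma \ref{lem:tag}, the contribution of $\{\tau_n\le T\}$ vanishes, and we obtain \eqref{FK}.

Next let $F$ be any bounded progressively measurable family. Fix $(u,s)$. Put $S_0=s$, and let $S_1<S_2<\dots$ be the finitely many later collision times of the atom of $u$, followed by $\infty$. Define $Z^k$ in the same way as $Z^{u,s}$, but from the initial time $S_k$. By Fatou's lemma $\E Z_T^k\le1$. For $t\in[S_k,S_{k+1})\cap[0,T]$ put
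\[
Y_t=\E_t\Big[Z_T^k\Big(g_\mu(u)+\int_{S_k}^TF(u,r)dr\Big)\Big],\qquad p(u,t)=\frac{Y_t}{Z_t^k}-\int_{S_k}^tF(u,r)dr .
\]
Write $dY=\la\zeta,dW\ra$. It\^o's formula gives
\[
-dp=[F+\la\theta,q\ra]dt-\la q,dW\ra,\qquad q=(\zeta-Y\theta)/Z^k .
\]
On $\{S_k\le t<S_{k+1}\}$ we have $Z^k_T/Z^k_t=Z_T^{u,t}$. So Lemma \ref{lem:tag} shows that, for each $t$, almost surely
\[
p(u,t)=\E_t\Big[Z_T^{u,t}\Big(g_\mu(u)+\int_t^TF(u,r)dr\Big)\Big].
\]
The right side depends neither on $s$ nor on the label chosen for the atom, and $p(u,\cdot)$ is right continuous. The construction therefore defines one bounded family $p=I(F)$. It solves \eqref{adj} with $F$ in place of $F[p]$.

We have $|F[p]-F[p']|\le2L\max_i|p_i-p_i'|$. By the last formula, $p\mapsto I(F[p])$ is a contraction with constant $\frac12$ for the norm
\[
\operatorname*{ess\,sup}_{t,\omega}\ e^{-4L(T-t)}\max_i|p_i(t)| .
\]
Its fixed point is a solution, and by \eqref{FK} every bounded solution is a fixed point. The process $q$ is determined almost everywhere by the martingale part of $p$. The bound on $p$ follows from \eqref{FK} and Gronwall's inequality.
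\end{proof}

\section{Stochastic Maximum Principle}\label{sec:mp}

For an admissible control $\alpha$, let $v$ be taken with the current masses $m_i(t)$. Put
\begin{gather*}
\hat p_i(t)=\frac{\partial_{x_i}v(t,x(t))}{m_i(t)},\qquad\hat\Gamma(t)=D^2v(t,x(t)),\\
e_t=\partial_tv(t,x(t))+\HH\big(t,x(t),\alpha_t,Dv(t,x(t)),\hat\Gamma(t)\big).
\end{gather*}
The derivatives of $v$ are Borel in $(t,x,m)$, since they are limits of difference quotients. So these processes are progressively measurable. By \eqref{gradbd} the family $\hat p$ is bounded, and by \eqref{hjb} we have $e\ge0$.

\begin{lemma}\label{lem:ito}
For every admissible control and all $t\in[0,T]$,
\begin{equation}\label{ito}
V(t,\mu_t)+\int_0^tf\,dr=V(0,\mu_0)+\int_0^te_r\,dr+\int_0^t\Big\la\sum_im_i\hat p_i\sigma(x_i),dW\Big\ra .
\end{equation}
If the control is optimal, then $e=0$ almost everywhere.
\end{lemma}

\begin{proof}
Between two consecutive collisions the masses are constant and $x(t)$ stays in an open chamber. So It\^o's formula gives \eqref{ito} in differential form there. The left side and the stochastic integral, whose integrand is bounded, are continuous on $[0,T]$. There are finitely many collisions after any positive time, and $e\ge0$. Hence \eqref{ito} follows by adding over the intervals and using monotone convergence. For an optimal control the left side is a martingale by Lemma \ref{lem:dpp}, so $e=0$.
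\end{proof}

\begin{lemma}\label{lem:ident}
For an optimal control, the bounded solution of \eqref{adj} is
\[
p_i=\hat p_i,\qquad q_i=\frac1{m_i}\sum_j\hat\Gamma_{ij}\sigma(x_j).
\]
\end{lemma}

\begin{proof}
Define $(p,q)$ by these formulas. By Theorem \ref{thm:bsde} it suffices to verify Definition \ref{def:sol}.

Consider first an interval between two collisions. Stop the process so that $(t,x(t))$ stays in a compact subset of $(0,T)\times\mathcal O_N$. Fix $i$, and let $x^h(t)$ be $x(t)$ with a small number $h$ added to the $i$-th coordinate. Let $P^h$ and $\Gamma^h$ be the gradient and the Hessian of $v$ at $(t,x^h(t))$. Put
\begin{align*}
R^h_t={}&v(t,x^h(t))-v(t,x(t))-\int^t\Big\la\sum_j(P_j^h-P_j^0)\sigma(x_j),dW\Big\ra\\
&+\int^t\big[\HH(r,x^h,\alpha_r,P^h,\Gamma^h)-\HH(r,x,\alpha_r,P^h,\Gamma^h)\big]dr,
\end{align*}
where the integrals start at the left end of the interval. The processes $x^h$ and $x$ have the same differential, and $e=0$. So It\^o's formula gives
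\[
dR_t^h=\big[\partial_tv(t,x^h)+\HH(t,x^h,\alpha_t,P^h,\Gamma^h)\big]dt,
\]
which is nonnegative by \eqref{hjb}. Thus $R^h/h$ is nondecreasing for $h>0$ and nonincreasing for $h<0$. Since $v\in C^{1,2}$, as $h\to0$ the process $R^h/h$ converges uniformly in probability to
\[
m_ip_i(t)-\int^t\la m_iq_i,dW\ra+\int^t(\partial_{x_i}\HH)(r,x,\alpha_r,P^0,\Gamma^0)\,dr .
\]
This limit is both nondecreasing and nonincreasing, so it is constant. By the symmetry of $\hat\Gamma$, \eqref{cdot} and \eqref{theta},
\[
\partial_{x_i}\HH=m_iF[p]_i+\sum_j\hat\Gamma_{ij}\dot c(x_i,x_j)=m_i\big(F[p]_i+\la\theta_i,q_i\ra\big).
\]
Hence \eqref{adj} holds between collisions.

Next fix $s>0$. After time $s$, the atoms of $\mu_s$ move continuously in $\overline{\mathcal O}_{N_s}$. By Lemma \ref{lem:mom}(a), for every Lipschitz function $\psi$,
\begin{equation}\label{cont}
t\mapsto\sum_im_i(t)p_i(t)\psi(x_i(t))\quad\text{is continuous on }(0,T).
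\end{equation}
Consider a collision in which the atom $x_i$ takes no part. Choose $\psi=1$ near this atom and $\psi=0$ near the others. Then \eqref{cont} shows that its value of $p$ is continuous at the collision. Moreover,
\[
m_iq_i=\sum_k(\partial_{y_k}\partial_{x_i}v)\Delta_k,\qquad\partial_{x_i}=\partial_{y_{i-1}}-\partial_{y_i},
\]
where the last term is absent for $i=N$. The scales $l_{i-1},l_i$ stay away from zero near this collision, so $q_i$ is bounded there by \eqref{second}. Hence \eqref{adj} holds for this atom across the collision.

Finally, there is no collision at time $T$. So Lemma \ref{lem:mom}(b) gives continuity at $T$, with the required terminal value.
\end{proof}

As in \cite{DHHL}, define the Hamiltonian
\[
H(t,x,\mu,a,p,q)=b(t,x,\mu,a)p+\int_\R\sigma(t,x,a,r)q(r)dr+f(t,\mu,a).
\]
For a control $\alpha^*$ with flow $X^*$, mass distribution $\mu^*$ and adjoint pair $(p,q)$, put
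\begin{gather*}
H^*(u,t,a)=H\big(t,X^*(u,t),\mu_t^*,a,p(u,t),q(u,t)\big),\\
\delta\sigma_i(t,a)=\sigma(t,x_i(t),a)-\sigma(t,x_i(t),\alpha_t^*).
\end{gather*}
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), let $\mathbf U$ be a compact metric space, and let $\mu_0$ have compact support. Let $\alpha^*$ be an optimal control for \eqref{state}, \eqref{cost}, and let $(p,q)$ be the bounded solution of \eqref{adj}. Then the following statements hold almost surely.
\begin{itemize}
\item[(i)] For almost every $t$ there is a unique matrix $\Gamma(t)$ with
\[
m_iq_i(t)=\sum_j\Gamma_{ij}(t)\sigma(t,x_j,\alpha_t^*),
\]
and it is symmetric. The term $\la\theta_i,q_i\ra$ in \eqref{adj} is the principal value of the corresponding term in \eqref{old}:
\[
\la\theta_i,q_i\ra=\lim_{h\downarrow0}\int_\R\frac{\sigma(t,x_i+h,\alpha_t^*,r)-\sigma(t,x_i-h,\alpha_t^*,r)}{2h}\,q_i(t,r)dr .
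\]
\item[(ii)] For almost every $t$ and all $a\in\mathbf U$,
\begin{multline}\label{MP}
\int_\R\big[H^*(u,t,a)-H^*(u,t,\alpha_t^*)\big]\mu_0(du)\\
+\frac12\sum_{i,j}\Gamma_{ij}(t)\la\delta\sigma_i(t,a),\delta\sigma_j(t,a)\ra\ge0 .
\end{multline}
\item[(iii)] If the atoms with indices $i\in I$ merge at a time $\tau>0$, then the value of $p$ on the new atom at time $\tau$ is
\[
\lim_{t\uparrow\tau}\frac{\sum_{i\in I}m_i(t)p_i(t)}{\sum_{i\in I}m_i(t)} .
\]
\item[(iv)] The realized cost has the representation
\begin{multline}\label{rep}
\int_0^Tf(t,\mu_t^*,\alpha_t^*)dt+g(\mu_T^*)\\
=J(\alpha^*)+\int_0^T\Big\la\int_\R p(u,t)\sigma(t,X^*(u,t),\alpha_t^*)\mu_0(du),dW\Big\ra .
\end{multline}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ident}, the representation in (i) holds with $\Gamma=\hat\Gamma$. It is unique because the vectors $\sigma(x_j)$ are linearly independent. The formula for $\la\theta_i,q_i\ra$ follows from \eqref{theta} and the definition of $\dot c$.

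By Lemma \ref{lem:ito} and \eqref{hjb}, $\alpha^*_t$ minimizes $a\mapsto\HH(t,x(t),a,P,\Gamma)$ for almost every $t$, where $P_i=m_ip_i$. Since $\Gamma$ is symmetric,
\begin{multline*}
\frac12\sum_{i,j}\Gamma_{ij}\big[c(t,x_i,x_j,a)-c(t,x_i,x_j,\alpha_t^*)\big]\\
=\sum_im_i\la\delta\sigma_i,q_i\ra+\frac12\sum_{i,j}\Gamma_{ij}\la\delta\sigma_i,\delta\sigma_j\ra .
\end{multline*}
So the left side of \eqref{MP} is the difference of the values of $\HH$ at $a$ and at $\alpha_t^*$. This proves (ii).

Statement (iii) follows from \eqref{cont}, with $\psi=1$ near the new atom and $\psi=0$ near the others. Statement (iv) is \eqref{ito} at $t=T$.
\end{proof}

\begin{remark}
By (i), $\Gamma$ is found from $q$ by inverting the covariance matrix of the atoms. So \eqref{MP} involves neither the value function nor a second adjoint equation.

Suppose that $\mathbf U\subset\R^k$ is convex and that $b,\sigma,f$ are differentiable in the control. Apply \eqref{MP} at $\alpha_t^*+\varepsilon(a-\alpha_t^*)$, divide by $\varepsilon$, and let $\varepsilon\to0$. The term with $\Gamma$ disappears, and we obtain \eqref{oldMP}.
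\end{remark}

When $\sigma$ does not depend on the control, the term with $\Gamma$ in \eqref{MP} is absent and there is a converse. Its proof is the martingale argument of Davis and Varaiya \cite{DV}, with an approximation because the drift need not lie in the range of the noise.

\begin{theorem}\label{thm:suff}
Under the assumptions of Theorem \ref{thm:main}, let $\sigma$ be independent of $a$. Then an admissible control $\alpha^*$ is optimal if and only if its adjoint pair satisfies \eqref{MP} and \eqref{rep}.
\end{theorem}

\begin{proof}
Only sufficiency remains. Define $\hat p$ and $e$ along $\alpha^*$. Let $\hat\alpha_t$ be a progressively measurable minimizer in \eqref{hjb} at $(t,x(t))$, and put
\[
B_t(x)=b(t,x,\mu_t^*,\alpha_t^*)-b(t,x,\mu_t^*,\hat\alpha_t).
\]
By \eqref{hjb} and by \eqref{MP} with $a=\hat\alpha_t$,
\[
e_t=\sum_im_i\hat p_iB_t(x_i)+f(t,\mu_t^*,\alpha_t^*)-f(t,\mu_t^*,\hat\alpha_t)\le\sum_im_i(\hat p_i-p_i)B_t(x_i).
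\]
Comparing \eqref{ito} with \eqref{rep}, we get
\[
J(\alpha^*)-V(0,\mu_0)\le\int_0^T\sum_im_i(\hat p_i-p_i)\big[B_t(x_i)dt+\la\sigma(x_i),dW\ra\big].
\]
The function $B_t$ is bounded and Lipschitz. Mollify it at scale $1/n$ and cut it off at scale $n$. The result $\psi_t$ satisfies
\[
|\psi_t|\le2L,\qquad|B_t(x)-\psi_t(x)|\le C(1+|x|)/n,\qquad\|\psi_t\|_{\mathbb H}\le C_n .
\]
Let $k_t$ be the element of the span of the $\sigma(x_i)$ with $\la k_t,\sigma(x_i)\ra=\psi_t(x_i)$ for all $i$. By \eqref{dual}, $k$ is bounded. Let $\QQ$ be the measure under which $dW+k\,dt$ is a Wiener sheet. Since $p$ and $\hat p$ are bounded, taking $\QQ$-expectations gives
\[
J(\alpha^*)-V(0,\mu_0)\le\frac Cn\,\E^{\QQ}\int_0^T\!\!\int_\R(1+|x|)\mu_t^*(dx)dt .
\]
Under $\QQ$, $\mu_0$-almost every particle has a drift bounded by $3L$. So the last expectation is bounded uniformly in $n$, and $J(\alpha^*)\le V(0,\mu_0)$.
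\end{proof}

\section{Exponential Correlation Case}\label{sec:ex}

We show that the adjoint process can jump even when the costs are twice differentiable. The control selects one of two noise intensities. Let
\[
\mathbf U=\{1,2\},\qquad b=0,\qquad\sigma(x,a,r)=\sqrt{2a}\,e^{-(x-r)}\mathbf 1_{r<x},
\]
so that $c(x,x',a)=ae^{-|x-x'|}$. Put $\xi(w)=1-e^{-|w|}$ and $A(t)=2(1-e^{t-T})$, and let
\begin{gather*}
f(t,\mu,a)=a-1+\iint\big[\xi^2(6-A(t)-4\xi)\big](x-x')\,\mu(dx)\mu(dx'),\\
g(\mu)=\iint\xi^2(x-x')\,\mu(dx)\mu(dx').
\end{gather*}
The functions $\xi^2$ and $\xi^3$ have two bounded continuous derivatives. By Example \ref{ex:noise}, conditions (A1)--(A3) hold with $\gamma=1$.

\begin{theorem}
For this problem, $\alpha^*\equiv1$ is the unique optimal control. Its adjoint process is
\begin{equation}\label{pex}
p_i(t)=2\sum_{j\ne i}m_j\operatorname{sign}(x_i-x_j)\big[(A(t)+2\xi)(1-\xi)\big](x_i-x_j).
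\end{equation}
Suppose that two atoms merge at time $\tau$, with mass $m$ on the left and $m'$ on the right. Then their adjoint processes jump by $2A(\tau)m'$ and $-2A(\tau)m$, respectively.
\end{theorem}

\begin{proof}
The distance between two particles has the generator $a\xi(w)\partial_w^2$ and is absorbed at zero. For $h(t,w)=A(t)\xi+\xi^2$, $w\ge0$, the identities $\xi'=1-\xi$ and $A'=A-2$ give
\[
\xi h_{ww}=\xi(1-\xi)(2-A-4\xi),\qquad h_t+\xi h_{ww}=-\xi^2(6-A-4\xi).
\]
Also $h(T,\cdot)=\xi^2$. By It\^o's formula, the cost of any control started from $(s,\mu)$ equals
\begin{multline*}
\iint h(s,|x-x'|)\mu(dx)\mu(dx')\\
+\E\int_s^T(\alpha_t-1)\Big[1+\iint(\xi h_{ww})(t,|x-x'|)\mu_t(dx)\mu_t(dx')\Big]dt .
\end{multline*}
Since $A\le2$, we have $\xi h_{ww}\ge-4\xi^2(1-\xi)\ge-16/27$. So $\alpha^*\equiv1$ is the unique optimal control, and the first term is $V(s,\mu)$. Lemma \ref{lem:ident} gives \eqref{pex}. At a collision, the mutual terms of the two atoms disappear from \eqref{pex}. Their limits are $-2A(\tau)m'$ for the left atom and $2A(\tau)m$ for the right one.
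\end{proof}

\begin{remark}
The two jumps, weighted by the masses, add up to zero, in agreement with Theorem \ref{thm:main}(iii). Each of them is nonzero, because $A(\tau)>0$ for $\tau<T$. If $\mu_0$ consists of two sufficiently close atoms, then by \eqref{surv} a collision has positive probability. By Theorem \ref{thm:bsde}, the adjoint equation then has no bounded solution with continuous paths.
\end{remark}

\end{document}
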